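# Optimal Convergence Rate of Randomized Stochastic Approximation for Plants with Fading Memory in Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the search for the constant input that minimizes the steady-state output of an unknown nonlinear dynamic plant. The plant has $r$ bounded inputs, bounded response, Hölder smoothness $\gamma\ge2$, and a strongly convex steady-state characteristic. Its sensitivity to inputs at least $m$ steps old, together with the derivatives of this sensitivity, is bounded by a multiple of a known nonincreasing function $G(m)\to0$. The observation noise is exogenous and has bounded second moment, but is otherwise arbitrary. We determine the minimax mean-square error after $n$ observations up to factors independent of $n$, $r$, and $G$. The rate $n^{-(\gamma-1)/\gamma}$ of static problems is retained if and only if $\sum_m(G(m)/m)^{2/(\gamma+1)}<\infty$. Thus exponentially fading memory costs no logarithmic factor, whereas for $G(m)=(m+1)^{-1/2}$ and $\gamma>2$ arbitrary noise is polynomially harder than white noise. The optimal algorithm uses random pulses of many lengths, with larger amplitudes for longer pulses. The result extends to inputs in a Hilbert space when the optimum lies in a known compact ellipsoid.

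## 1. INTRODUCTION

We begin with a scalar example. An input $x_t$ applied at time $t$ produces the observation $y_t=f(x_t)+v_t$, and the minimum point $\theta^*$ of $f(\cdot)$ is wanted. The procedure of J. Kiefer and J. Wolfowitz [1] follows difference quotients of the observations and relies on the noise being centered. Suppose instead that $x_t=\theta+\beta\Delta_t$, where $\Delta_t$ is a random sign independent of the noise. Then

$$\mathrm E\left\{\frac{\Delta_t}{\beta}\,y_t\right\}=\frac{f(\theta+\beta)-f(\theta-\beta)}{2\beta},$$

whatever the sequence $\{v_t\}$ may be. O.N. Granichin [2] used this statistic to obtain consistent estimates in noise that is neither centered nor independent in time.

The convergence rate in this static problem is well understood. Following V. Fabian [3], B.T. Polyak and A.B. Tsybakov [4] showed that the optimal mean-square error for functions of smoothness $\gamma$ is of order $n^{-(\gamma-1)/\gamma}$. Randomized algorithms keep this order in arbitrary noise [5, 6]. In dimension $r$, A. Akhavan, E. Chzhen, M. Pontil, and Tsybakov [7] obtained the order $(r^2/n)^{(\gamma-1)/\gamma}$ in such noise, using the estimator of F. Bach and V. Perchet [8]. H. Zhang et al. [9] proved that it cannot be improved even in Gaussian white noise; see also [10]. For a static function, therefore, arbitrary noise is no harder than white noise.

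The paper [6] motivates its one-measurement algorithm by real-time optimization and closes by pointing to systems with infinite-dimensional and distributed parameters. Such systems have memory. The simplest case is a sensor with a lag:

$$y_t=\sum_{k\ge0}c_kf(x_{t-k})+v_t,\qquad \sum_{k\ge0}c_k=1 .$$

Memory creates a conflict. To see the steady state, one must hold the input for a long time. To average out arbitrary noise, one must change the input often, since such noise can stay constant while the input is held. If each probe is held for the time $m(\varepsilon)$ that the plant needs to settle to accuracy $\varepsilon$ and is counted as one measurement, the static bound turns into $m(\varepsilon)\,\varepsilon^{-2\gamma/(\gamma-1)}$ observations. This loses a logarithm for exponentially fading memory and a power of $\varepsilon$ for polynomially fading memory.

Letting the plant settle is the usual approach. M. Krstić and H.-H. Wang [11] separate the time scales of the plant and the search, and A.R. Teel and D. Popović [12] insert a waiting time. Z. He et al. [13] dispense with waiting, but their bound contains a term caused by the dynamics that does not vanish with time. Y. Hu and S. Wager [14] estimate the effect of a binary input on a nonstationary, geometrically mixing system, and obtain mean-square error $\mathcal O(n^{-1}\ln n)$ with burn-in periods. We know of no earlier determination of the optimal rate of optimization for dynamic plants in arbitrary noise.

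This paper finds that rate for smooth plants with fading memory, a notion studied by S. Boyd and L.O. Chua [15]. We assume a strongly convex steady-state characteristic, exogenous noise with bounded second moment, and a known bound $G(m)$ on the sensitivity to old inputs and on its derivatives. The loss caused by waiting can be avoided exactly when

$$\sum_{m\ge1}\left(\frac{G(m)}{m}\right)^{\frac{2}{\gamma+1}}<\infty. \tag{1}$$

The reason is that the slow part of the response is small, and so is its nonlinearity. It can therefore be measured by a few long pulses of large amplitude, while the fast part is measured by many short pulses of small amplitude. When (1) fails, the same scheme remains optimal, but the rate is slower.

Several ingredients are borrowed. The kernels come from [4], and their combination with perturbations on a sphere [16] from [7, 8]. Estimating a telescoping sum at a random level is the multilevel Monte Carlo idea [17, 18]. The lower bound uses the radially localized hypercube of [9]. What is new is the coupling of amplitude to pulse length, the division of the noise power among time scales in both bounds, and the resulting rate.

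## 2. PROBLEM FORMULATION AND ASSUMPTIONS

Let $\|\cdot\|$ and $(\cdot,\cdot)$ be the Euclidean norm and scalar product. A *history* is a bounded sequence $\mathbf x=(\mathbf x(0),\mathbf x(1),\dots)$ of vectors in $\mathbb R^r$. Histories form a Banach space $\mathbb X$ with the norm $\|\mathbf x\|=\sup_k\|\mathbf x(k)\|$. The subspace $\mathbb X_m$ consists of the histories with $\mathbf x(k)=0$ for $k<m$, so that $\mathbb X_0=\mathbb X$.

At times $t=1,2,\dots$ the experimenter applies an input $x_t$ with $\|x_t\|\le2$ and observes

$$y_t=F(w_t,\mathbf x_t)+v_t,\qquad \mathbf x_t=(x_t,x_{t-1},\dots).$$

Here $x_t=0$ for $t\le0$, the disturbances $w_t$ are independent and identically distributed, and $v_t$ is the noise. The mean response and the steady-state characteristic are

$$H(\mathbf x)=\mathrm E\,F(w_1,\mathbf x),\qquad f(\theta)=H(\theta,\theta,\dots).$$

*The problem* is to estimate the minimum point $\theta^*$ of $f(\cdot)$ from $n$ observations. An algorithm may choose its inputs and its estimate $\widehat\theta$ as any measurable functions of the past observations and its own random numbers.

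Fix $\gamma=\ell+\rho\ge2$, where $\ell$ is an integer and $0<\rho\le1$. Fix also a *memory profile*, that is, a nonincreasing sequence $G(m)\to0$ with $G(0)=1$. We write $H_{\mathbf e}(\mathbf x)=DH(\mathbf x)[\mathbf e]$ for the derivative in the direction $\mathbf e\in\mathbb X$. Higher derivatives are measured in the operator norm.

**(A.1)** There is a point $\theta^*$ with $\|\theta^*\|\le1$ such that

$$(\theta-\theta^*,\nabla f(\theta))\ge\mu\|\theta-\theta^*\|^2\quad\text{for }\|\theta\|\le2 .$$

**(A.2)** $|F(w,\mathbf x)|\le M$ for all $w$ and $\|\mathbf x\|\le2$.

**(A.3)** The function $H$ is $\ell$ times Fréchet differentiable. For all $m\ge0$, all $\mathbf e\in\mathbb X_m$ with $\|\mathbf e\|\le1$, and all $\mathbf x,\mathbf x'$ of norm at most 3,

$$\|D^iH_{\mathbf e}(\mathbf x)\|\le MG(m),\quad i=0,\dots,\ell-1,$$

$$\|D^{\ell-1}H_{\mathbf e}(\mathbf x)-D^{\ell-1}H_{\mathbf e}(\mathbf x')\|\le MG(m)\|\mathbf x-\mathbf x'\|^\rho .$$

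**(A.4)** $\mathrm E v_t^2\le\sigma^2$ for all $t$. The sequence $\{v_t\}$, the sequence $\{w_t\}$, and the random numbers of the algorithm are independent of one another.

For $m=0$, condition (A.3) is the usual Hölder condition. For $m>0$, it says that old inputs have little effect on the response and on its derivatives. A static function has $G(1)=0$, and dynamic examples are given in Section 5. For every $\gamma\ge2$, the function $H_{\mathbf e}$ in (A.3) is Lipschitz with constant $MG(m)$. Since (A.1) gives $\nabla f(\theta^*)=0$, it follows that

$$\|\nabla f(\theta)\|\le M\|\theta-\theta^*\|\quad\text{for }\|\theta\|\le2. \tag{2}$$

Condition (A.4) admits any bounded deterministic sequence and any dependence in time. Unlike the static theory, it does not let the noise react to past inputs. This restriction cannot be dropped. The plants $\mu\|x_t\|^2\pm(a,x_{t-1})$ have different optima for $a\ne0$, but with the noises $\mp(a,x_{t-1})$ they give identical observations.

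The minimax risk is

$$R_n=\inf\sup\mathrm E\|\widehat\theta-\theta^*\|^2 .$$

The infimum is over all algorithms using $n$ observations, and the supremum is over all plants and noises satisfying (A.1)–(A.4). Throughout we assume that $\sigma>0$ and $M\ge7\mu>0$, which keeps the class from being degenerate.

## 3. TRIAL PERTURBATION AND THE ALGORITHM

Let $m_j=\min\{m:G(m)\le2^{-j}\}$ be the settling time to accuracy $2^{-j}$. For $j\ge1$, let $T_j$ be the least of the numbers $1,2,4,\dots$ that is not smaller than $m_j$, and put $T_0=0$. Define

$$p=\frac{2}{\gamma+1},\qquad \Sigma_J=\sum_{j=1}^J2^{-jp}T_j^{1-p},\qquad n_J=r^2\,2^{\frac{2\gamma J}{\gamma-1}}\,\Sigma_J^{\frac{\gamma+1}{\gamma-1}} .$$

Given $n$, let $J=J(n)$ be the largest integer with $n_J\le n$. If $J=0$, the algorithm returns $\widehat\theta=0$. Otherwise put $\varepsilon=2^{-J}$, $T=T_J$, and for $j=1,\dots,J$ define

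$$\lambda_j=\frac{2^{-jp}T_j^{1-p}}{\Sigma_J},\qquad \beta_j=(2^j\varepsilon\lambda_j)^{\frac1{\gamma-1}},\qquad P_j=\frac12\left(\lambda_j+\frac{2^{-j}}{1-2^{-J}}\right).$$

Level $j$ will be used with probability $P_j$, pulse length $2T_j$, and amplitude $\beta_j\le1$. Since

$$\beta_j=(\varepsilon/\Sigma_J)^{1/(\gamma-1)}(2^jT_j)^{1/(\gamma+1)},$$

substitution gives, with $V=\varepsilon^2n_J/r^2$,

$$\sum_{j=1}^J2^{-j}\beta_j^{\gamma-1}=\varepsilon,\qquad \lambda_j\beta_j^2=\frac{T_j}{V},\qquad \beta_{j+1}\ge2^{\frac1{\gamma+1}}\beta_j . \tag{3}$$

In particular, $V\ge T$ and $n\ge n_J\ge4T$.

The outputs within a pulse are weighted by the functions

$$W_j=\chi_j-\chi_{j-1},\qquad \chi_j(k)=T_j^{-1}\,\mathbf 1\{T_j<k\le2T_j\},\qquad \chi_0=0 .$$

Thus $W_j$ measures what is added to the response between two successive settling times.

Let $u$ be uniform on $[-1,1]$, and let $p_i$ be the Legendre polynomials orthonormal with respect to its distribution. As in [4], the kernel $K(u)=\sum_{i=0}^{\ell}p_i'(0)p_i(u)$ satisfies

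$$\mathrm E\{uK(u)\}=1,\qquad \mathrm E\{u^iK(u)\}=0,\quad 2\le i\le\ell. \tag{4}$$

The algorithm starts from $\widehat\theta_0=0$ and runs $N=\lfloor n/(4T)\rfloor$ cycles of $4T$ steps. At the start of cycle $\nu$ it draws:

- a level $j$ with probabilities $P_j$, and then a phase $s$ uniform on $\{0,\dots,2T_j-1\}$;
- independently of these, a number $u$ uniform on $[-1,1]$ and independent vectors $\Delta_0,\Delta_1,\dots$ uniform on the unit sphere of $\mathbb R^r$.

Number the steps of the cycle by $t=1,\dots,4T$. Define the pulse number $i(t)$ and the position $k(t)$ within the pulse by $t+s=2T_j\,i(t)+k(t)$, $1\le k(t)\le2T_j$. The algorithm is

$$\begin{cases}
x_t=\widehat\theta_{\nu-1}+\beta_j\,u\,\Delta_{i(t)},\qquad t=1,\dots,4T\\[1mm]
z_\nu=\dfrac{rT_j}{P_j\beta_jT}\,K(u)\displaystyle\sum_{t=2T+1}^{4T}W_j(k(t))\,\Delta_{i(t)}\,y_t\\[3mm]
\widehat\theta_\nu=\mathcal P\left(\widehat\theta_{\nu-1}-\dfrac{2}{\mu(\nu+1)}\,z_\nu\right),
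\end{cases} \tag{5}$$

where $\mathcal P$ is the projection on the unit ball. It returns $\widehat\theta=\widehat\theta_N$. The algorithm uses neither $M$ nor $\sigma$.

## 4. CONVERGENCE RATE

Put

$$S(m)=\sum_{k=0}^{m-1}\left(\frac{G(k)}{k+1}\right)^{\frac2{\gamma+1}},\qquad
\psi_{n,r}=\inf_{m\ge0}\left\{G(m)+\left(\frac{r^2}{n}\right)^{\frac{\gamma-1}{2\gamma}}S(m)^{\frac{\gamma+1}{2\gamma}}\right\}.$$

**Theorem 1.** *Let $\gamma\ge2$, $\sigma>0$, and $M\ge7\mu>0$. There are constants $c,C>0$ depending only on $\gamma$ such that, for every memory profile $G$ and all $n,r\ge1$, the minimax risk under (A.1)–(A.4) satisfies*

$$c\min\left\{1,\frac{\sigma^2}{\mu^2}\right\}\psi_{n,r}^2\;\le\;R_n\;\le\;C\,\frac{M^2+\sigma^2}{\mu^2}\,\psi_{n,r}^2 .$$

*The upper bound is attained by algorithm (5). The lower bound already holds for plants without disturbances $w_t$, with strongly convex $f$, and with stationary Gaussian noise whose distribution is known to the algorithm.*

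All proofs are in the Appendix. For $G(1)=0$ the theorem gives the static rate $\min\{1,(r^2/n)^{(\gamma-1)/\gamma}\}$ of [7, 9]. Below, $\asymp$ means equality up to factors depending only on $\gamma,\mu,M,\sigma$ and on the decay exponents named in the statement.

**Corollary 1.** *Under the conditions of Theorem 1, for fixed $r$ and $G$, one has $R_n=\mathcal O(n^{-(\gamma-1)/\gamma})$ if (1) holds, and $n^{(\gamma-1)/\gamma}R_n\to\infty$ otherwise.*

**Corollary 2.** *Under the conditions of Theorem 1, if $G(m)=e^{-m/\tau}$, then uniformly in $\tau\ge1$*

$$R_n\asymp\min\left\{1,\left(r^2\tau/n\right)^{\frac{\gamma-1}{\gamma}}\right\}.$$

*If $G(m)=(m+1)^{-\varkappa}$ with an exponent $\varkappa>0$, then for $n\ge2r^2$*

$$R_n\asymp\begin{cases}
(r^2/n)^{\frac{\gamma-1}{\gamma}}, & \varkappa>\frac{\gamma-1}{2}\\[1mm]
(r^2/n)^{\frac{\gamma-1}{\gamma}}\left(\ln(n/r^2)\right)^{\frac{\gamma+1}{\gamma}}, & \varkappa=\frac{\gamma-1}{2}\\[1mm]
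(r^2/n)^{\frac{2\varkappa}{2\varkappa+1}}, & \varkappa<\frac{\gamma-1}{2}.
\end{cases}$$

Thus memory with exponent $\varkappa$ limits the useful smoothness to $2\varkappa+1$, apart from a logarithm at the threshold. For $\varkappa\ge1/2$ this limit is due entirely to the arbitrariness of the noise, as the next theorem shows.

**Theorem 2.** *Let (A.1)–(A.4) hold with $G(m)\le(m+1)^{-1/2}$, and let the $v_t$ be independent and centered. Then there is an algorithm with $\mathrm E\|\widehat\theta-\theta^*\|^2\le C'n^{-(\gamma-1)/\gamma}$, where $C'$ depends only on $r,\gamma,\mu,M,\sigma$.*

The constants in Theorem 1 do not depend on $r$, so one can pass to infinitely many inputs. Conditions (A.1)–(A.4) make sense without change when $\mathbb R^r$ is replaced by the Hilbert space of square-summable sequences.

**Theorem 3.** *Let the inputs lie in this Hilbert space, and let the other conditions of Theorem 1 hold. Suppose it is known that $\sum_i(\theta^{*(i)}/b_i)^2\le1$, where $1=b_1\ge b_2\ge\dots>0$ and $b_i\to0$. Then*

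$$R_n\asymp\sup_{r\ge1}\min\{b_r^2,\psi_{n,r}^2\}.$$

*In particular, if $b_i=i^{-\alpha}$ with $\alpha>0$ and $G$ is a fixed profile satisfying (1), then $R_n$ has the exact order $n^{-\alpha(\gamma-1)/(\alpha\gamma+\gamma-1)}$.*

Algorithm (5) can be freed from the knowledge of $n$. The proof of the upper bound allows any prehistory of norm at most 2, so one may run the algorithm for $J=1,2,\dots$ in turn, giving stage $J$ a budget of $\lceil n_J\rceil$ observations. Since $n_{J+1}\ge4n_J$ and $n_1\ge4$, stage $J(n)-1$ is complete at time $n$. Only the constant changes.

An upper bound on the profile is also enough. Every plant with an exponential profile satisfies (A.3) with $G(m)=(m+1)^{-\gamma}$ and some $M$. Hence a single tuning gives the order $n^{-(\gamma-1)/\gamma}$ for each such plant, without knowledge of its time constant.

## 5. EXAMPLES

*A nonlinear state equation.* Let $\mathsf s_t=\Phi(\mathsf s_{t-1},x_t)$ and $y_t=\Psi(\mathsf s_t)+v_t$. Assume that $\Phi$ and $\Psi$ are bounded together with their derivatives up to order $\ell$, that the derivatives of order $\ell$ are $\rho$-Hölder, and that $\|\partial_{\mathsf s}\Phi\|\le q$ with $0<q<1$.

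The state history is the fixed point of a uniform contraction in the space of bounded sequences. By implicit differentiation, it has the same smoothness as a function of $\mathbf x$, with uniform bounds. The coefficient of $\mathbf e(k)$ in $H_{\mathbf e}$ is the product $D\Psi\,\partial_{\mathsf s}\Phi\cdots\partial_{\mathsf s}\Phi\,\partial_x\Phi$ with $k$ middle factors. Taking $\ell-1$ derivatives and one increment affects at most $\ell$ factors, so this coefficient contributes $\mathcal O((k+2)^\ell q^k)$ to the bounds in (A.3). The profile is therefore exponential. If the steady-state characteristic satisfies (A.1), the static rate is attained in any noise satisfying (A.4).

*A static function between two linear filters.* Let $f$ have smoothness $\gamma$ on bounded sets, and let

$$H(\mathbf x)=\sum_{k\ge0}c_k\,f\Big(\sum_{i\ge0}c_i'\,\mathbf x(k+i)\Big),\qquad \sum_kc_k=\sum_ic_i'=1,$$

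where both filters are absolutely summable. Differentiation shows that (A.3) holds with $G(m)$ proportional to $\sum_{k+i\ge m}|c_kc_i'|$.

Suppose that a filter describes heat conduction from the boundary of a half-space to an interior point. Its impulse response decays as $k^{-3/2}$, which leads to the profile $G(m)=(m+1)^{-1/2}$. For the class with this profile and any $\gamma>2$, the minimax risk in arbitrary noise has order $n^{-1/2}$. In white noise it is $\mathcal O(n^{-(\gamma-1)/\gamma})$. For $\gamma=5$, for instance, accuracy $\varepsilon$ requires on the order of $\varepsilon^{-4}$ observations in arbitrary noise, while $\mathcal O(\varepsilon^{-5/2})$ suffice in white noise.

## 6. CONCLUSIONS

For smooth plants satisfying (A.1)–(A.4), randomization preserves the static convergence rate exactly under condition (1). For every memory profile, the optimal order is attained by a recursive algorithm that mixes pulses of different lengths and amplitudes.

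Some questions remain. The bounds do not match in their dependence on $\mu$, $M$, and $\sigma$. The lower bound uses Gaussian noise, so for the smaller class $|v_t|\le\sigma$ only the upper bound is proved. We have not treated adaptation to an unknown, slowly decaying profile, or random disturbances that pass through the nonlinear dynamics.

## APPENDIX

Except in the proof of Theorem 2, the letters $c,C$ denote positive constants depending only on $\gamma$.

**Lemma 1.** *Let (A.3) hold, let $\|\mathbf e\|,\|\mathbf e'\|\le1$, and let $\mathbf e-\mathbf e'\in\mathbb X_m$.*

*(a) If $\|\mathbf x\|,\|\mathbf x'\|\le2$ and $\mathbf x-\mathbf x'\in\mathbb X_m$, then*

$$|H(\mathbf x)-H(\mathbf x')|\le4MG(m),\qquad |H_{\mathbf e}(\mathbf x)-H_{\mathbf e'}(\mathbf x')|\le6MG(m).$$

*(b) Let $\|\mathbf d\|,\|\mathbf d'\|\le1$ and $\mathbf d-\mathbf d'\in\mathbb X_m$. Let $\bar{\mathbf x}+h\mathbf d$ and $\bar{\mathbf x}+h\mathbf d'$ have norm at most 2 for $|h|\le1$. Then the function $\phi(h)=H_{\mathbf e}(\bar{\mathbf x}+h\mathbf d)-H_{\mathbf e'}(\bar{\mathbf x}+h\mathbf d')$ satisfies*

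$$|\mathrm E\{uK(u)\phi(\beta u)\}-\phi(0)|\le CMG(m)\beta^{\gamma-1},\qquad 0<\beta\le1 .$$

**Proof.** (a) For $|h|\le1$,

$$H(\mathbf x+h\mathbf e')-H(\mathbf x'+h\mathbf e')=\int_0^1H_{\mathbf x-\mathbf x'}\big(\mathbf x'+\tau(\mathbf x-\mathbf x')+h\mathbf e'\big)\,d\tau .$$

By (A.3), the right side is bounded by $MG(m)\|\mathbf x-\mathbf x'\|$ and is Lipschitz in $h$ with the same constant. Setting $h=0$ gives the first inequality. Differentiating at $h=0$ gives

$$|H_{\mathbf e'}(\mathbf x)-H_{\mathbf e'}(\mathbf x')|\le MG(m)\|\mathbf x-\mathbf x'\|. \tag{6}$$

Together with $|H_{\mathbf e-\mathbf e'}(\mathbf x)|\le2MG(m)$, this proves the second inequality.

(b) Write

$$\phi(h)=H_{\mathbf e-\mathbf e'}(\bar{\mathbf x}+h\mathbf d)+\big[H_{\mathbf e'}(\bar{\mathbf x}+h\mathbf d)-H_{\mathbf e'}(\bar{\mathbf x}+h\mathbf d')\big].$$

We claim that each of the two terms differs from a polynomial of degree at most $\ell-1$ by at most $2MG(m)|h|^{\gamma-1}$. For the first term, this is Taylor's formula with (A.3). For the bracket, if $\ell=1$, then $\gamma=2$ and the claim follows from (6). If $\ell\ge2$, the symmetry of $D^2H$ shows that the bracket equals

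$$h\int_0^1DH_{\mathbf d-\mathbf d'}\big(\bar{\mathbf x}+h(\mathbf d'+\tau(\mathbf d-\mathbf d'))\big)[\mathbf e']\,d\tau .$$

The derivative of order $\ell-2$ of the integrand with respect to $h$ is $\rho$-Hölder with constant $2MG(m)$, so Taylor's formula again gives the claim.

The sum of the two polynomials has constant term $\phi(0)$. By (4), its other terms contribute nothing to $\mathrm E\{uK(u)\phi(\beta u)\}$. ∎

**Lemma 2.** *For all $n,r\ge1$, one has $c\,2^{-J(n)}\le\psi_{n,r}\le C\,2^{-J(n)}$.*

**Proof.** Since $m_j\le T_j<2m_j$ for $j\ge1$, the number $T_j^{1-p}$ is within constant factors of $\sum_{k<m_j}(k+1)^{-p}$. The inequality $k<m_j$ is equivalent to $2^{-j}<G(k)$. Hence $\Sigma_i$ is within constant factors of

$$\sum_{k<m_i}(k+1)^{-p}\sum_{j\le i:\;2^{-j}<G(k)}2^{-jp}.$$

The inner sum lies between $(G(k)/2)^p$ and $G(k)^p/(1-2^{-p})$. Thus $\Sigma_i$ is within constant factors of $S(m_i)$. Consequently, at $m=m_i$ the second term in the definition of $\psi_{n,r}$ is within constant factors of

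$$2^{-i}(n_i/n)^{\frac{\gamma-1}{2\gamma}} .$$

Let $J=J(n)$. The choice $m=m_J$ gives the upper bound. If $m<m_{J+1}$, the first term exceeds $2^{-J-1}$. If $m\ge m_{J+1}$, the second term is at least $c\,2^{-J-1}$, because $n_{J+1}>n$. ∎

The next lemma says that the noise must divide its power among the levels.

**Lemma 3.** *For every finitely supported real sequence $\{\tilde v_t\}_{t\in\mathbb Z}$,*

$$\sum_{j=1}^J\sum_{b\in\mathbb Z}\Big(\sum_kW_j(k)\,\tilde v_{b+k}\Big)^2\le C\sum_t\tilde v_t^2 .$$

*In particular, $\sum_{j,k}W_j(k)^2\le C$.*

**Proof.** Let $A_L(\omega)=L^{-1}\sum_{k=L+1}^{2L}e^{\mathrm ik\omega}$ for $0<|\omega|\le\pi$. Then $|A_L-1|\le2L|\omega|$ and $|A_L|\le\pi/(L|\omega|)$, so

$$|A_{2L}-A_L|\le\min\left\{6L|\omega|,\ \frac{2\pi}{L|\omega|}\right\}.$$

The sum of these bounds over $L=1,2,4,\dots$ is at most an absolute constant. The $T_j$ form a nondecreasing sequence of powers of two. Therefore the Fourier transforms of the $W_j$ satisfy

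$$\sum_j|\widehat W_j(\omega)|\le1+\sum_L|A_{2L}(\omega)-A_L(\omega)|\le C .$$

Parseval's identity gives the first assertion. The second is the case of a unit impulse. ∎

**Proof of Theorem 1: upper bound.** If $J=0$, the error is at most 1, and Lemma 2 suffices. Let $J\ge1$ and fix a cycle. Denote by $\mathrm E'$ the conditional expectation given the whole noise sequence and all earlier cycles. Write $\theta=\widehat\theta_{\nu-1}$ and $I=\{2T+1,\dots,4T\}$.

Decompose $y_t=H(\mathbf x_t)+\xi_t+v_t$ and, accordingly, $z_\nu=z^H+z^\xi+z^v$. Once the random numbers of the cycle are given, its inputs are fixed. The $\xi_t$ are then independent and centered, with variances at most $M^2$. The $\Delta_i$ are centered and independent of the noise. Hence $\mathrm E'z_\nu=\mathrm E'z^H$.

*Step 1: bias.* For $\Delta$ uniform on the unit sphere, $U$ uniform in the unit ball, and a continuously differentiable $g$, the divergence theorem gives

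$$r\,\mathrm E\{\Delta g(\Delta)\}=\mathrm E\nabla g(U).$$

Fix a unit vector $e\in\mathbb R^r$. Let $\mathbf e_k$ be the history whose first $k$ entries equal $e$ and whose other entries vanish.

Fix $t\in I$, and put $i=i(t)$, $k=k(t)$. Let $\bar{\mathbf x}_t$ be obtained from $\mathbf x_t$ by replacing all inputs of the current cycle with $\theta$. This history does not depend on the random numbers of the cycle. Since $k\le2T<t$, the vector $\Delta_i$ enters exactly the first $k$ entries of $\mathbf x_t$. Averaging over $\Delta_i$ alone, we get

$$\frac r{\beta_j}\,\mathrm E_{\Delta_i}\{(\Delta_i,e)H(\mathbf x_t)\}=u\,\mathrm E_U\,H_{\mathbf e_k}(\bar{\mathbf x}_t+\beta_ju\,\mathbf d_{j,t,k}). \tag{7}$$

Here the first $k$ entries of $\mathbf d_{j,t,k}$ equal $U$, the next $t-k$ entries are the directions of the earlier pulses of the cycle, and the rest vanish. This history is independent of $u$, and $\|\bar{\mathbf x}_t+h\mathbf d_{j,t,k}\|\le2$ for $|h|\le1$.

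Given $j$, the position $k(t)$ is uniform on $\{1,\dots,2T_j\}$ and determines $s$. Therefore

$$(\mathrm E'z_\nu,e)=\frac1{2T}\sum_{t\in I}\sum_{j=1}^J\sum_kW_j(k)\,X_{j,t,k},$$

$$X_{j,t,k}=\mathrm E'\{uK(u)H_{\mathbf e_k}(\bar{\mathbf x}_t+\beta_ju\,\mathbf d_{j,t,k})\}.$$

For $j\ge2$, the inner sum equals

$$\sum_{k,k'}\chi_j(k)\chi_{j-1}(k')\,(X_{j,t,k}-X_{j,t,k'}).$$

In this average, both $k$ and $k'$ exceed $T_{j-1}$. Using the same $U$ in both terms, we may apply Lemma 1(b) with $m=T_{j-1}$, for which $G(m)\le2^{1-j}$. For $j=1$ we apply it with $m=0$ and $\mathbf e'=\mathbf d'=0$. In both cases,

$$\Big|\sum_kW_j(k)\big(X_{j,t,k}-H_{\mathbf e_k}(\bar{\mathbf x}_t)\big)\Big|\le CM2^{-j}\beta_j^{\gamma-1}.$$

By (3), these errors sum over $j$ to at most $CM\varepsilon$. The main terms telescope to $\sum_k\chi_J(k)H_{\mathbf e_k}(\bar{\mathbf x}_t)$. For $k>T$, the histories $\bar{\mathbf x}_t$ and $\mathbf e_k$ agree with $(\theta,\theta,\dots)$ and $(e,e,\dots)$ in their first $T$ entries. By Lemma 1(a), $H_{\mathbf e_k}(\bar{\mathbf x}_t)$ is within $6M\varepsilon$ of $(\nabla f(\theta),e)$. Thus

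$$\|\mathrm E'z_\nu-\nabla f(\theta)\|\le B:=CM\varepsilon. \tag{8}$$

*Step 2: second moment.* Put $Q=r^2V/T\ge1$, and let $\Gamma_j=rT_j/(P_j\beta_jT)$ be the coefficient in (5). From (3), $P_j\ge\lambda_j/2$, and $P_j\ge2^{-j-1}$, we obtain

$$P_j\Gamma_j^2\le2Q\,\frac{T_j}{T},\qquad P_j\Gamma_j^2\left(\frac{\beta_jT}{rT_j}\right)^2=\frac1{P_j}\le2^{j+1}. \tag{9}$$

Consider first $z^v$. Let $\tilde v_t=v_t$ on $I$ and $\tilde v_t=0$ elsewhere. The coefficient of $\Delta_i$ in the sum defining $z^v$ is $\sum_kW_j(k)\tilde v_{b+k}$ with $b=2T_ji-s$. Different pairs $(i,s)$ give different values of $b$, and the $\Delta_i$ are independent centered unit vectors. By (9) and Lemma 3,

$$\mathrm E'\|z^v\|^2\le C\sum_j\frac{P_j\Gamma_j^2}{2T_j}\sum_b\Big(\sum_kW_j(k)\tilde v_{b+k}\Big)^2\le\frac{CQ}{T}\sum_{t\in I}v_t^2 .$$

For $z^\xi$, the uniform distribution of $k(t)$, (9), and Lemma 3 give

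$$\mathrm E'\|z^\xi\|^2\le CM^2\sum_jP_j\Gamma_j^2\,\frac{T}{T_j}\sum_kW_j(k)^2\le CM^2Q .$$

For $z^H$, fix $j,s,u$ and put

$$D_i=\sum_{t\in I:\ i(t)=i}W_j(k(t))H(\mathbf x_t),\qquad \zeta_i=\mathrm E_{\Delta_i}\{\Delta_iD_i\}.$$

Since $D_i$ depends only on $\Delta_0,\dots,\Delta_i$, the vectors $\Delta_iD_i-\zeta_i$ are martingale differences.

At most $T/T_j$ pulses lie entirely in $I$. For such a pulse and $j\ge2$, $D_i$ is an average of differences of $H$ at histories that agree in their first $T_{j-1}$ entries. The same is true after $\Delta_i$ is replaced by $U$. Lemma 1(a) and (7) give

$$|D_i|\le CM2^{-j},\qquad \|\zeta_i\|\le CM2^{-j}\beta_j/r .$$

For $j=1$, these bounds follow directly from (A.2), (A.3), and (7). At most two other pulses meet $I$, and for them $|D_i|\le2M$ and $\|\zeta_i\|\le2M$. Hence, averaging over the directions,

$$\mathrm E\Big\|\sum_i\Delta_iD_i\Big\|^2\le2\sum_i\mathrm ED_i^2+2\,\mathrm E\Big\|\sum_i\zeta_i\Big\|^2
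\le CM^2\left[\frac{T}{T_j}4^{-j}+1+\left(\frac{\beta_jT}{rT_j}\right)^24^{-j}\right].$$

Only the levels with $W_j\ne0$ contribute. Their lengths $T_j$ are distinct powers of two and so sum to at most $2T$. By (9),

$$\mathrm E'\|z^H\|^2\le CM^2\sum_{j:\,W_j\ne0}\left(Q4^{-j}+Q\frac{T_j}{T}+2^{-j}\right)\le CM^2Q .$$

Combining the three parts and using (A.4), we obtain

$$\mathrm E\|z_\nu\|^2\le Z:=C(M^2+\sigma^2)\,r^2V/T. \tag{10}$$

*Step 3: recursion.* Let $\delta_\nu=\mathrm E\|\widehat\theta_\nu-\theta^*\|^2$ and $\alpha_\nu=2/(\mu(\nu+1))$. The projection does not increase the distance to $\theta^*$. By (A.1), (8), and (10),

$$\delta_\nu\le(1-2\mu\alpha_\nu)\delta_{\nu-1}+2\alpha_\nu B\sqrt{\delta_{\nu-1}}+\alpha_\nu^2Z. \tag{11}$$

Use $2B\sqrt{\delta}\le\mu\delta+B^2/\mu$ and multiply by $\nu(\nu+1)$:

$$\nu(\nu+1)\delta_\nu\le(\nu-1)\nu\,\delta_{\nu-1}+\frac{2\nu B^2+4Z}{\mu^2}.$$

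We sum over $\nu\le N$. Since $N+1\ge n/(4T)$ and $r^2V=\varepsilon^2n_J\le\varepsilon^2n$,

$$\delta_N\le\frac{B^2}{\mu^2}+\frac{4Z}{\mu^2(N+1)}\le C\,\frac{M^2+\sigma^2}{\mu^2}\,\varepsilon^2 .$$

Lemma 2 completes the proof of the upper bound.

**Proof of Theorem 1: lower bound.** We show that

$$R_n\ge c\min\{1,\sigma^2/\mu^2\}\,4^{-J}\quad\text{for every }J\ge1\text{ with }n_J\ge n. \tag{12}$$

The choice $J=J(n)+1$ and Lemma 2 then give the assertion. Define $\varepsilon,\lambda_j,\beta_j,V$ from this $J$ as in Section 3. The relations (3) and the bound $\beta_j\le1$ still hold.

*Step 1: the plants.* For $a\in\{\pm r^{-1/2}\}^r$, let $\varphi_a(x)=(a,x)e^{-\|x\|^2}$. Each derivative of order $i$ of $\varphi_a$ in unit directions is bounded by $e^{-\|x\|^2}$ times a polynomial in $\|x\|$ that depends only on $i$. Hence a constant $C_0\ge1$, depending only on $\gamma$, bounds the derivatives of orders $0,\dots,\ell+1$ and the $\rho$-Hölder constant of $D^\ell\varphi_a$. For $0<\eta\le\mu/(8C_0)$, put

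$$g_{a,j}(x)=\eta\,2^{-j}\beta_j^{\gamma}\varphi_a(x/\beta_j)=\eta\varepsilon\lambda_j\,(a,x)\,e^{-\|x\|^2/\beta_j^2},$$

$$F(w,\mathbf x)=H^a(\mathbf x)=\mu\|\mathbf x(0)\|^2-\sum_{j=1}^J\frac1{m_j}\sum_{k=0}^{m_j-1}g_{a,j}(\mathbf x(k)).$$

Since $\beta_j\le1$, the derivatives of $g_{a,j}$ of orders $0,\dots,\max\{\ell,2\}$ and the $\rho$-Hölder constant of $D^\ell g_{a,j}$ are at most $2^{-j}\mu/8$.

A direction $\mathbf e\in\mathbb X_m$ affects only the levels with $m_j>m$, that is, with $2^{-j}<G(m)$. The sum of these $2^{-j}$ is at most $2G(m)$. The quadratic term contributes at most $6\mu$ to the bounds in (A.3) for $m=0$, and nothing for $m\ge1$. Thus (A.2) and (A.3) hold for $M\ge7\mu$.

The steady-state characteristic is $f_a(\theta)=\mu\|\theta\|^2-\sum_jg_{a,j}(\theta)$. Its Hessian is everywhere within $\mu/8$ of $2\mu$ times the identity, and $\nabla f_a(0)=-\eta\varepsilon a$. So $f_a$ is strongly convex, its minimum point satisfies $\|\theta_a^*\|\le\eta\varepsilon/\mu\le\varepsilon$, and (A.1) holds. The equation $\nabla f_a(\theta_a^*)=0$ gives

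$$\|2\mu\theta_a^*-\eta\varepsilon a\|\le\mu\|\theta_a^*\|/8\le\eta\varepsilon/8 .$$

Therefore

$$\|\theta_a^*-\delta a\|\le\delta/8,\qquad \delta:=\frac{\eta\varepsilon}{2\mu}. \tag{13}$$

*Step 2: the noise.* Let $\xi_{j,t}$, $t\in\mathbb Z$, be independent centered Gaussian variables with variances $\sigma^2m_j\lambda_j$, and put

$$v_t=\sum_{j=1}^J\frac1{m_j}\sum_{k=0}^{m_j-1}\xi_{j,t-k}.$$

This noise is stationary, and $\mathrm Ev_t^2=\sigma^2\sum_j\lambda_j=\sigma^2$. With $Y_{j,t}=\xi_{j,t}-g_{a,j}(x_t)$, the observations are

$$y_t=\mu\|x_t\|^2+\sum_{j=1}^J\frac1{m_j}\sum_{k=0}^{m_j-1}Y_{j,t-k}.$$

It is therefore enough to bound the risk of an algorithm that sees all the $Y_{j,t}$ as they occur. Those with $t\le0$ do not depend on $a$, because $g_{a,j}(0)=0$.

*Step 3: the information.* Let $\mathrm P_a$ be the joint distribution of the algorithm's random numbers and the variables $Y_{j,t}$ with $-m_J<t\le n$. Let $a^{[i]}$ be $a$ with the sign of its $i$th coordinate reversed. The chain rule for the Kullback–Leibler divergence gives

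$$\mathrm{KL}(\mathrm P_a,\mathrm P_{a^{[i]}})=\mathrm E_a\sum_{t=1}^n\sum_{j=1}^J\frac{\big(g_{a,j}(x_t)-g_{a^{[i]},j}(x_t)\big)^2}{2\sigma^2m_j\lambda_j}.$$

Averaging over $i$, we obtain

$$\frac1r\sum_{i=1}^r\mathrm{KL}(\mathrm P_a,\mathrm P_{a^{[i]}})\le\frac{2\eta^2\varepsilon^2}{\sigma^2r^2}\,\mathrm E_a\sum_{t=1}^n\sum_{j=1}^J\frac{\lambda_j\beta_j^2}{m_j}\,\Lambda\left(\frac{\|x_t\|}{\beta_j}\right),$$

where $\Lambda(h)=h^2e^{-2h^2}\le\min\{h^2,h^{-2}\}$. By (3), $\lambda_j\beta_j^2/m_j\le2/V$. Also by (3), the $\beta_j$ grow at least geometrically, so $\sum_j\Lambda(\|x\|/\beta_j)\le C$ for every $x$. The average divergence is thus at most

$$\frac{C\eta^2\varepsilon^2n}{\sigma^2r^2V}=\frac{C\eta^2}{\sigma^2}\cdot\frac{n}{n_J}\le\frac12,$$

provided that $\eta=c\min\{\mu,\sigma\}$ with $c$ small enough.

*Step 4: Assouad's argument.* By the Pinsker and Jensen inequalities, the total variation distance between $\mathrm P_a$ and $\mathrm P_{a^{[i]}}$, averaged over $a$ and $i$, is at most $1/2$. Hence the probability $\mathrm P_a\{\widehat\theta^{(i)}a^{(i)}\le0\}$, averaged in the same way, is at least $1/4$. On this event, $(\widehat\theta^{(i)}-\delta a^{(i)})^2\ge\delta^2/r$. So for some $a$,

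$$\mathrm E_a\|\widehat\theta-\delta a\|^2\ge\delta^2/4 .$$

By (13) and Minkowski's inequality, $\mathrm E_a\|\widehat\theta-\theta_a^*\|^2\ge(3\delta/8)^2$. This proves (12) and Theorem 1. ∎

**Proof of the corollaries.** Condition (1) is equivalent to $S(\infty)<\infty$. If it holds, let $m\to\infty$ in the definition of $\psi_{n,r}$. If it fails, then $G$ is positive everywhere, and for every $m$

$$\psi_{n,r}\ge\min\left\{G(m),\ (r^2/n)^{\frac{\gamma-1}{2\gamma}}S(m)^{\frac{\gamma+1}{2\gamma}}\right\}. \tag{14}$$

Multiplying by $n^{(\gamma-1)/(2\gamma)}$ and letting first $n$ and then $m$ tend to infinity proves Corollary 1.

Inequality (14) holds for every profile. For $G(m)=e^{-m/\tau}$, both $S(\lceil\tau\rceil)$ and $S(\infty)$ are of order $\tau^{1-p}$. The upper bound follows from $m=0$ and $m\to\infty$, and the lower bound from (14) with $m=\lceil\tau\rceil$.

For $G(m)=(m+1)^{-\varkappa}$, we have $S(m)=\sum_{k=1}^mk^{-2(1+\varkappa)/(\gamma+1)}$. In the three cases of Corollary 2, this sum has order $1$, $\ln(m+1)$, and $m^{(\gamma-1-2\varkappa)/(\gamma+1)}$, respectively. Choosing $m$ so that the two terms in $\psi_{n,r}$ have the same order, and using (14), gives the stated rates. In the second case this choice has $\ln(m+1)\asymp\ln(n/r^2)$, and in the third, $m\asymp(n/r^2)^{1/(2\varkappa+1)}$. ∎

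**Proof of Theorem 2.** Here constants may depend on $r,\gamma,\mu,M,\sigma$. Hold the input at a point $x$ for $2L$ steps and average the last $L$ outputs. By Lemma 1(a), the result $\widehat f(x)$ has conditional mean-square error, given the past, at most

$$16M^2G(L)^2+(M^2+\sigma^2)/L\le C/L .$$

Choose distinct nodes $u_0,\dots,u_\ell\in[-1,1]$ and weights $\kappa_i$ such that $\sum_i\kappa_iu_i^k=\mathbf 1\{k=1\}$ for $k=0,\dots,\ell$. Put $\beta=L^{-1/(2\gamma)}$. For each coordinate vector $e$, form $\beta^{-1}\sum_i\kappa_i\widehat f(\theta+\beta u_ie)$, in the manner of [3]. By Taylor's formula, this gives an estimate $\widehat g$ of $\nabla f(\theta)$ with mean-square error at most

$$C\left(\beta^{2\gamma-2}+\frac1{L\beta^2}\right)\le CL^{-\frac{\gamma-1}{\gamma}} .$$

It uses $2r(\ell+1)L$ observations.

Start from zero and iterate $\theta\mapsto\mathcal P(\theta-\mu M^{-2}\widehat g)$. By (A.1) and (2), the exact gradient step multiplies the distance to $\theta^*$ by at most $q=(1-\mu^2/M^2)^{1/2}\in(0,1)$. Take $L=\lceil q^{-\nu}\rceil$ at iteration $\nu$. The root-mean-square errors then satisfy

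$$\sqrt{\delta_\nu}\le q\sqrt{\delta_{\nu-1}}+Cq^{\nu(\gamma-1)/(2\gamma)},$$

and so $\delta_\nu\le Cq^{\nu(\gamma-1)/\gamma}$. The first $\nu+1$ iterations use at most $Cq^{-\nu}$ observations. The last iteration completed by time $n$ therefore has $q^\nu\le C/n$, which proves the theorem. ∎

**Proof of Theorem 3.** The numbers $\psi_{n,r}\in(0,1]$ do not decrease in $r$. Hence there is a largest $r$ with $\psi_{n,r}\le b_r$, and for it $b_{r+1}<\psi_{n,r+1}$. Both $\psi_{n,r}^2$ and $b_{r+1}^2$ are therefore at most the supremum in the theorem.

Run algorithm (5) in the span of the first $r$ coordinates, and let $\Pi$ be the projection on this span. The case $J=0$ is trivial as before. The proofs of (8) and (10) did not use (A.1), so they apply with $\Pi\nabla f$ in place of $\nabla f$. We have $\|\theta^*-\Pi\theta^*\|\le b_{r+1}$. For $\theta$ in the unit ball of the span, (A.1) and (2) give

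$$(\theta-\Pi\theta^*,\Pi\nabla f(\theta))\ge\mu\|\theta-\theta^*\|^2-Mb_{r+1}\|\theta-\theta^*\| .$$

On the span, $\|\theta-\theta^*\|^2$ exceeds $\|\theta-\Pi\theta^*\|^2$ by a constant. Consequently, (11) holds with $B+Mb_{r+1}$ in place of $B$. The risk is thus at most a constant multiple of $\psi_{n,r}^2+b_{r+1}^2$.

For the lower bound, take any $r$ and the least $J\ge1$ with $n_J\ge n$ and $2^{-J}\le b_r$. By Lemma 2, $2^{-J}\ge c\min\{b_r,\psi_{n,r}\}$. Use the plants $H^a$ with $a$ supported on the first $r$ coordinates and with the Hilbert norm in their definition. The proof of (12) is unchanged. The function $f_a$ is invariant under the linear isometries that fix $a$, so its unique minimum point is a multiple of $a$. This point has norm at most $2^{-J}\le b_r$ and hence lies in the ellipsoid.

The last assertion of the theorem follows by balancing $r^{-\alpha}$ against $(r^2/n)^{(\gamma-1)/(2\gamma)}$. ∎
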